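# Exact Conditions for Extreme Point Nash-Stackelberg Equilibria in Linear Multidivisional Multilevel Programming

Claude

*Autonomous unpublished manuscript*

### Abstract

In a linear multidivisional multilevel programming problem, several divisions at each level of a hierarchy maximize linear functions over a common polytope. Yang and Bialas stated that an equilibrium exists at an extreme point whenever each level has at most one response. That statement is shown to be false, and its range of validity is determined for any numbers of levels and divisions. Provided that no division is indifferent to everything it can influence, the statement holds on every polytope if and only if, at each level, the divisions either value lower-level decisions proportionally or all agree with the divisions below them. Under the same proviso, but with no uniqueness assumption, exact conditions are given for a pure subgame perfect equilibrium to exist on every polytope, and for one to exist with an extreme point outcome. It is also proved that, on a fixed polytope and for almost all objectives, every isolated equilibrium is an extreme point if each lower level always has exactly one response.

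**Keywords:** multilevel optimization, multi-leader games, Nash-Stackelberg equilibrium, subgame perfection, extreme points

## 1 Introduction

Many organizations make their plans in stages, with several independent divisions acting at each stage. Yang and Bialas [18] modelled this process as a Stackelberg game among levels with a Nash game inside each level. Their main result [18, Theorem 6] states that a bounded linear problem has an equilibrium at an extreme point of its constraint polytope, if no level has more than one equilibrium response (Assumption 1 below).

Both parts of that conclusion can fail. There may be no equilibrium (Section 2), or a unique equilibrium that is not an extreme point (Section 7.3). This paper determines the objective functions for which the conclusion is guaranteed, and then answers the same question without Assumption 1.

The answers use three notions, defined precisely in Section 4.3:

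- One division *agrees* with a lower one if, on the variables that the lower division can influence, its objective is a nonnegative multiple of the lower division's objective.
- A level is *concordant* if each of its divisions agrees with all divisions below it.
- A level is *proportional* if those of its divisions that care about lower-level variables weight them identically, up to positive factors.

Suppose that no division is indifferent to all of the variables that it can influence. Each entry of Table 1 is then necessary and sufficient for the stated guarantee.

| Setting | An equilibrium exists | One exists at an extreme point |
|---|---|---|
| Every polytope satisfying Assumption 1 | Each level is proportional or concordant (Theorem 3) | The same condition (Theorem 3) |
| Every polytope, with pure subgame perfect equilibria | Each level is proportional (Theorem 5) | Each level is proportional, and no division both disagrees with a lower one and is disagreed with by a higher one (Theorem 6) |

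*Table 1: The exact conditions on the objective functions.*

For one division per level, extreme point properties were studied by Bialas and Karwan [3], Wen [17], Benson [2], and Calvete *et al.* [5, 6]. For two levels with several leaders, Pang and Fukushima [14] showed that equilibria need not exist. The closest existence theorem is that of Kulkarni and Shanbhag [11]. It covers two-level games with a quasi-potential, which in the linear case means that the leaders value the followers' variables identically. The treatment of proportional levels below extends their idea, which builds on Monderer and Shapley [13]. Concordant levels lead to concave games with shared constraints, as in Rosen [15]. Complexity questions for related models are treated by Carvalho *et al.* [7], Sugishita and Carvalho [16], and Aussel *et al.* [1]. The device of fixing the objectives and designing the constraints was used by Marcotte and Savard [12] to study Pareto optimality.

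The contributions here are the necessity of the conditions, their sufficiency at every depth, and the extreme point conclusions when divisions compete above the bottom level.

## 2 Example one

Two divisions at Level two choose $\xi_1$ and $\xi_2$. A single division at Level one then chooses $y$. The constraints are

$$0\le \xi_1,\xi_2\le 1,\qquad |\xi_1-\xi_2|\le y\le 1 .$$

The bottom division maximizes $-y$, so its unique response is $y=|\xi_1-\xi_2|$. The first top division maximizes $y$, and the second maximizes $-y$.

Every best response of the second division has $\xi_2=\xi_1$. Every best response of the first has $|\xi_1-\xi_2|\ge 1/2$. Hence there is no equilibrium, although each level has at most one response. This linear game of matching pennies, in the spirit of [14], contradicts [18, Theorem 6].

## 3 Response Sets

There are $L$ levels, and Level $L$ moves first. Let $\mathcal L^k$ be the set of the $n_k$ divisions at Level $k$. Division $D$ controls a nonempty block $x_D$ of the coordinates of $x\in\mathbb R^N$ and maximizes a linear function $f_D$. The common feasible set is a nonempty polytope $S$. Translating $S$ changes nothing below, so the condition $x\ge0$ is omitted.

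Let $W^k$ be the coordinate subspace of the variables of Levels $1,\dots,k$, with $W^0=\{0\}$. For $D\in\mathcal L^k$, let $V_D$ be spanned by $W^{k-1}$ and the coordinates of $D$. Thus $V_D$ consists of the changes that $D$ might bring about, directly or through lower levels.

For a subspace $U$, a **$U$-slice** is a set $S\cap(x+U)$ with $x\in S$. A **$U$-section** is a subset of $S$ that meets every $U$-slice in exactly one point.

**Definition 1** *For $T\subseteq S$ and $D\in\mathcal L^k$, let*

$$BR_D(T)\equiv\{x\in T \mid f_D(x)\ge f_D(x')\text{ for all }x'\in T\cap(x+V_D)\}.$$

*The set of **Nash equilibrium responses** of Level $k$ over $T$ is $\Psi^k(T)\equiv\bigcap_{D\in\mathcal L^k}BR_D(T)$.*

This is the response set of [18]. A weaker requirement is that every deviation can be answered unfavorably. Let $DR_D(T)$ be the set of $x\in T$ such that, for every $x'\in S\cap(x+V_D)$, some $y\in T\cap(x'+W^{k-1})$ has $f_D(y)\le f_D(x)$. If $T$ meets every $W^{k-1}$-slice, then $BR_D(T)\subseteq DR_D(T)$. If $T$ is a $W^{k-1}$-section, the two sets are equal.

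## 4 A Statement of the Problem

### 4.1 Nash-Stackelberg equilibrium solutions

As in [18], put $S^1\equiv S$ and $S^{k+1}\equiv\Psi^k(S^k)$. The points of $S^{L+1}$ are the **Nash-Stackelberg equilibrium solutions**.

**Assumption 1** (at Level $k$) *The set $S^{k+1}$ meets each $W^k$-slice at most once.*

The polytope $S$ is **admissible** if Assumption 1 holds at Levels $1,\dots,L-1$. Uniqueness at the top level is not required.

### 4.2 Subgame perfect plans

When responses are not unique, each level may select one, and the higher levels anticipate the selection.

**Definition 2** *A **plan** is a chain $S=Z^1\supseteq\cdots\supseteq Z^{L+1}$ in which each $Z^{k+1}$ is a $W^k$-section contained in $\Psi^k(Z^k)$. The single point of $Z^{L+1}$ is its **outcome**.*

The set $Z^{k+1}$ records the play that follows each feasible decision of the levels above $k$. Plans are therefore the pure subgame perfect equilibria of the hierarchy.

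### 4.3 Conditions on the objective functions

The following is assumed throughout.

**Assumption 2** *No $f_D$ vanishes identically on $V_D$.*

A linear function $g$ **agrees with** $D$ if $g=\lambda f_D$ on $V_D$ for some $\lambda\ge0$. For $D\in\mathcal L^k$, let $d_D$ be the restriction of $f_D$ to $W^{k-1}$. Call $D$ **detached** if $d_D=0$, and **attached** otherwise.

**Definition 3** *Level $k$ is **concordant** if the objective of each of its divisions agrees with every division at every lower level. It is **proportional** if there is a linear function $d^k$ such that $d_D=\alpha_Dd^k$, with $\alpha_D>0$, for every attached $D\in\mathcal L^k$.*

Level one has both properties, and a level with one division is proportional. If no division at Level $k$ is attached, take $d^k=0$.

For a proportional level, let $f_D(x_D)$ denote the terms of $f_D$ in the variables of $D$, and define

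$$a^k(x)\equiv\sum_{\substack{D\in\mathcal L^k\\ \text{detached}}}f_D(x_D),\qquad 
\Phi^k(x)\equiv d^k(x)+\sum_{\substack{D\in\mathcal L^k\\ \text{attached}}}\frac{f_D(x_D)}{\alpha_D}.$$

Here $d^k$ depends only on the variables below Level $k$. On $V_D$,

$$a^k=f_D\ \text{ if $D$ is detached};\qquad a^k=0\ \text{ and }\ \Phi^k=f_D/\alpha_D\ \text{ if $D$ is attached.}\tag{1}$$

Hence a move in $V_D$ that increases $f_D$ increases $(a^k,\Phi^k)$ lexicographically.

Three questions will be answered:

1. Which objectives guarantee a solution, or an extreme point solution, on every admissible polytope?
2. What can be said about extreme points for other objectives?
3. Which guarantees survive without Assumption 1?

## 5 Equilibrium Solutions under Assumption 1

Section 5.1 provides three geometric lemmas. Sections 5.2 and 5.3 prove the two directions of the main theorem, Theorem 3. Section 5.4 treats the second question.

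### 5.1 Properties of response sets

A **complex** is a union of faces of $S$. The **carrier** of $x\in S$ is the face that contains $x$ in its relative interior. Complexes are compact and are closed under intersection. A complex meets a slice in a union of faces of that slice. On this intersection, if it is nonempty, any list of linear functions attains its lexicographic maximum at a vertex of the slice.

**Lemma 1** *If $T\subseteq S$ is compact, then so is $DR_D(T)$. In particular, $BR_D(T)$ and $\Psi^k(T)$ are compact when $T$ is a compact $W^{k-1}$-section and $D\in\mathcal L^k$.*

PROOF. Let $x_n\to x$ with $x_n\in DR_D(T)$, and let $x'\in S\cap(x+V_D)$. Fix $\theta\in(0,1)$. A constraint of $S$ that is tight at $x$ is not violated by moving from $x_n$ in the direction $x'-x$. Every other constraint is slack at $x+\theta(x'-x)$. Thus $x_n+\theta(x'-x)\in S$ for large $n$.

Consequently there are $\theta_n\to1$ with $x_n'\equiv x_n+\theta_n(x'-x)\in S$. Choose $y_n\in T\cap(x_n'+W^{k-1})$ with $f_D(y_n)\le f_D(x_n)$. Any limit point $y$ lies in $T\cap(x'+W^{k-1})$ and has $f_D(y)\le f_D(x)$. ■

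For a list $\mathbf g$ of linear functions, let $\operatorname{lex}(\mathbf g;U)$ be the set of points that maximize $\mathbf g$ lexicographically on their $U$-slices. The next argument is that of [3] and [18, Theorem 1].

**Lemma 2** *The set $\operatorname{lex}(\mathbf g;U)$ is a complex.*

PROOF. Let $x$ belong to the set, and let $y$ lie in the carrier of $x$. Write $x=\lambda y+(1-\lambda)z$ with $z\in S$ and $0<\lambda<1$. If $y'$ were better than $y$ in the slice of $y$, then $\lambda y'+(1-\lambda)z$ would be better than $x$ in the slice of $x$. ■

The third lemma is related to the tight sections of Billera and Sturmfels [4] and to the use of uniqueness in [5]. It does not require the section to come from an optimization problem, so it can be applied to equilibria.

**Lemma 3** *Let $\Gamma$ be a compact $U$-section, and let $\gamma(x)$ be the point of $\Gamma$ in the slice of $x$. Then $\gamma$ is continuous. If each point of $\Gamma$ is a vertex of its slice, then $\Gamma$ is a complex.*

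PROOF. If $x_n\to x$, every limit point of $\gamma(x_n)$ lies in $\Gamma\cap(x+U)$ and therefore equals $\gamma(x)$.

Now let $x\in\Gamma$ have carrier $G$, and let $x'\in G$ be close to $x$. Then $y\equiv\gamma(x')$ is so close to $x$ that every face containing $y$ contains $x$. The carrier of $y$ therefore contains $G$, and hence $x'$. If $y\ne x'$, the segment from $x'$ to $y$ extends beyond $y$ within this carrier. That is impossible, since $y$ is a vertex of its slice. So $x'\in\Gamma$.

Thus $\Gamma$ meets the relative interior of $G$ in a nonempty set that is both open and closed there. It contains the whole relative interior, and by compactness it contains $G$. ■

### 5.2 Existence of extreme point solutions

The following theorem allows a third kind of level, defined by a condition on the particular polytope. Different levels may be of different kinds.

**Theorem 1** *Let $S$ be admissible, and suppose that each Level $k$ satisfies at least one of these conditions:*

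*(i) it is proportional;*

*(ii) it is concordant;*

*(iii) for each $D\in\mathcal L^k$, the set $BR_D(S^k)$ meets every $V_D$-slice at most once.*

*Then $S^{k+1}$ is a complex and a $W^k$-section for every $k<L$, and some extreme point of $S$ is a Nash-Stackelberg equilibrium solution.*

PROOF. The claim about $S^{k+1}$ is proved by induction together with the following statement.

> $(H_k)$ If $g$ agrees with all divisions at Levels $1,\dots,k$, and $Q$ is a $W^k$-slice, then $S^{k+1}$ contains a vertex of $Q$ that maximizes $g$ on $Q$.

Both are trivial for $k=0$. Assume both for $k-1$. Put $T\equiv S^k$, and let $\tau(x)$ be the point of $T$ in the $W^{k-1}$-slice of $x$. By $(H_{k-1})$,

$$\tau(x)\text{ maximizes on }S\cap(x+W^{k-1})\text{ every linear function that agrees with all divisions below Level }k.\tag{2}$$

Take $g$ and $Q$ as in $(H_k)$, and let $F$ be the face of $Q$ on which $g$ is largest. By (2), $\tau(F)\subseteq F\cap T$. Since $g$ agrees with each $D\in\mathcal L^k$,

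$$x\in F,\quad x'\in S\cap(x+V_D),\quad f_D(x')\ge f_D(x)\quad\Longrightarrow\quad x'\in F.\tag{3}$$

*Case (i).* Choose a vertex $x$ of $Q$ that maximizes $(a^k,\Phi^k)$ lexicographically on $F\cap T$. A profitable deviation within $T$ would remain in $F$ by (3), and would increase $(a^k,\Phi^k)$ by (1). Hence $x\in S^{k+1}$.

*Cases (ii) and (iii).* For each $D\in\mathcal L^k$, a $V_D$-section $\Gamma_D\subseteq BR_D(T)$ that is a complex is constructed first.

In case (ii), list $f_D$ and then the coordinates of $x_D$, and put

$$\Gamma_D\equiv T\cap\operatorname{lex}((f_D,x_D);V_D).$$

This is a complex by Lemma 2. In a given $V_D$-slice, the lexicographic maximizers share one value of $x_D$. They are exactly the maximizers of $f_D$ on the corresponding $W^{k-1}$-slice. By concordance and (2), the unique point of $T$ in that slice is among them. Thus $\Gamma_D$ is a $V_D$-section contained in $BR_D(T)$.

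In case (iii), put $\Gamma_D\equiv BR_D(T)$. This set is compact by Lemma 1. Since $T$ is a complex that meets every $V_D$-slice, $\Gamma_D$ contains a vertex of each such slice, and by (iii) no other point. It is a complex by Lemma 3.

In both cases, let $\gamma_D$ be the continuous map onto $\Gamma_D$ given by Lemma 3. For $x\in F$, the point $\gamma_D(x)$ is at least as good for $D$ as $\tau(x)\in F\cap T$. So $\gamma_D(F)\subseteq F$ by (3).

The maps are now composed, a device also used in [10]. Number the divisions of the level $D_1,\dots,D_n$. Brouwer's theorem gives points $x_0,\dots,x_n\in F$ with $x_i=\gamma_{D_i}(x_{i-1})$ and $x_n=x_0$. The block of $D_i$ can change only at step $i$, so it does not change at all. Therefore $x_1,\dots,x_n$ are points of $T$ in a single $W^{k-1}$-slice, and they coincide.

The complex $\bigcap_D\Gamma_D\subseteq S^{k+1}$ thus meets $F$, and so it contains a vertex of $F$. This proves $(H_k)$.

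If $k<L$, then $(H_k)$ with $g=0$ and admissibility show that $S^{k+1}$ is a $W^k$-section consisting of vertices of slices. It is a complex by Lemmas 1 and 3. Finally, $(H_L)$ with $g=0$ and $Q=S$ gives the required extreme point. ■

### 5.3 Necessity of the conditions

Small games can be placed inside any hierarchy, as follows.

**Lemma 4** *(a) If $g$ does not agree with $A$, there is $v\in V_A$ with $v_A\ne0$ and $f_A(v)>0>g(v)$.*

*(b) If $B$ is attached, there is $e\in V_B$ with $e_B\ne0$ and $f_B(e)=0$.*

*(c) Assign vectors $v_j\in V_{D_j}$ to divisions $D_j$, so that the $D$-blocks of the vectors assigned to any one division $D$ are linearly independent. Put $Jt\equiv\sum_jt_jv_j$. Then the problem on a polytope $J(\hat S)$ is the problem on $\hat S$ in which $D_j$ controls $t_j$ and the objectives are $f_D\circ J$.*

PROOF. (a) On $V_A$, the function $f_A$ is nonzero, and $g$ is either independent of it or a negative multiple of it. So $\{f_A>0>g\}$ is a nonempty open subset of $V_A$. It is not contained in the proper subspace $\{v_A=0\}$.

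(b) Take a nonzero vector in the block of $B$, and add a lower-level vector that cancels its value under $f_B$.

(c) For $t\neq0$, consider the highest level at which some $t_j\ne0$. For a division $D$ at that level, the $D$-block of $Jt$ is nonzero exactly when $t_j\neq 0$ for some $j$ with $D_j=D$. Hence $J$ is injective, and $J^{-1}(W^k)$ and $J^{-1}(V_D)$ are the corresponding coordinate subspaces for $t$. ■

A division with no assigned vector has nothing to choose. It imposes no condition on a plan, and none in the definition of $S^{k+1}$ when the responses below it are unique.

**Theorem 2** *If Level $k$ is neither proportional nor concordant, there is a polytope of dimension at most four for which $S^{j+1}$ is a $W^j$-section for all $j<k$, and $S^{k+1}=\emptyset$.*

PROOF. The objective of some $B_1\in\mathcal L^k$ does not agree with some lower division $A$. In particular $d_1\equiv d_{B_1}\ne0$. There is also an attached $B_2\in\mathcal L^k$ such that $d_2\equiv d_{B_2}$ is not a positive multiple of $d_1$.

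*The directions.* By Lemma 4, choose $e_1,e_2$ for $B_1,B_2$, and choose $v\in V_A$ with $v_A\ne0$, $f_A(v)>0$ and $d_1(v)=-1$. Put $h\equiv d_2+d_2(v)d_1$, so that $h(v)=0$.

Suppose first that $h\ne0$. If $h$ involves a variable of a division other than $A$, let $A'$ be such a division. Otherwise let $A'=A$. An open half-space is not covered by two proper subspaces, so there is $w\in V_{A'}$ with

$$w_{A'}\ne0,\qquad f_{A'}(w)>0,\qquad h(w)\ne0 .$$

If $A'=A$, then $h$ depends only on $x_A$, and $h(v)=0\ne h(w)$ shows that $v_A$ and $w_A$ are independent. The map $(d_1,d_2)$ is invertible on the span of $v$ and $w$. Hence there is $z=\rho v+\rho'w$ with

$$d_1(z)=1,\qquad d_2(z)<0 .\tag{4}$$

If $h=0$, then $d_2$ is a negative multiple of $d_1$, and $z=-v$ satisfies (4). In this case put $\rho=-1$, and omit all terms in $w$, $\rho'$ and $t$ below.

*The polytope.* On the square $\xi\in[-1,1]^2$, define

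$$p\equiv|\xi_1-\xi_2|,\qquad \sigma\equiv2\max\{|\xi_1|,|\xi_2|\}-2 .$$

Then $\sigma\le0$, with equality on the boundary of the square. Both $\sigma+p$ and $\sigma-p=|\xi_1+\xi_2|-2$ are convex. For $K\ge\max\{|\rho|,\,|\rho'|d_1(w)\}$, the functions

$$\phi\equiv\rho p-K\sigma,\qquad \psi\equiv\rho'p-|\rho'|\sigma$$

are therefore concave and piecewise linear. For a large $M$, let

$$S\equiv\{\xi_1e_1+\xi_2e_2+sv+tw \mid \xi\in[-1,1]^2,\ -M\le s\le\phi(\xi),\ -M\le t\le\psi(\xi)\}.$$

By Lemma 4(c), $B_i$ controls $\xi_i$, $A$ controls $s$, and $A'$ controls $t$. For fixed $\xi$ the pair $(s,t)$ ranges over a box. Whatever the order of $A$ and $A'$, each raises its own variable to the upper bound. The responses below Level $k$ are thus unique, and they produce

$$\phi v+\psi w=pz-\sigma(Kv+|\rho'|w).$$

*The game at Level $k$.* Ignore the term of each payoff that depends only on the other division's choice. The payoffs of $B_1$ and $B_2$ are then

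$$p+\kappa\sigma\qquad\text{and}\qquad d_2(z)\,p+\kappa'\sigma ,$$

where $\kappa=K-|\rho'|d_1(w)\ge0$ and $\kappa'$ is a constant. Every best response of $B_1$ has $|\xi_1|=1$ and $p=1+|\xi_2|$. Against $|\xi_1|=1$, the function $\sigma$ vanishes, so the best response of $B_2$ has $p=0$. Hence $S^{k+1}=\emptyset$. ■

The main theorem follows.

**Theorem 3** *Fix any numbers of levels and divisions, and any linear objectives satisfying Assumption 2. The following are equivalent:*

*(a) Every admissible polytope has a Nash-Stackelberg equilibrium solution at an extreme point.*

*(b) Every polytope that satisfies Assumption 1 at all $L$ levels has a Nash-Stackelberg equilibrium solution.*

*(c) Every level is proportional or concordant.*

PROOF. Theorem 1 shows that (c) implies (a), and (a) clearly implies (b). The polytope of Theorem 2 satisfies Assumption 1 at all levels, because its response sets are empty from Level $k$ upward. So (b) implies (c). ■

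**Corollary 1** *Statement (a) holds for all objectives satisfying Assumption 2 if and only if $n_2=\cdots=n_L=1$.*

PROOF. Level one and levels with one division are proportional. If $n_k\ge2$ for some $k\ge2$, choose two divisions there with $d_{B_2}=-d_{B_1}\ne0$. That level is neither proportional nor concordant. ■

### 5.4 Extreme points for almost all objectives

When condition (c) fails, a solution may still exist on a particular polytope. It will be shown that an isolated solution is then almost always an extreme point, provided that the lower levels respond uniquely. "Almost all" refers to Lebesgue measure on the objective coefficients.

**Lemma 5** *Let $T$ be a complex and $Q$ a $W^k$-slice. For almost all $(f_D)_{D\in\mathcal L^k}$, every isolated point of $\Psi^k(T)\cap Q$ is a vertex of $Q$.*

PROOF. Fix a face $G\subseteq T$ of $Q$ of positive dimension. Suppose that $G$ is parallel to a nonzero vector of some $V_D$. A response in the relative interior of $G$ then forces $f_D$ to vanish on that vector, which happens only on a null set. So assume that $G$ is parallel to no such vector.

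Choose a linear function $h$ whose set of maximizers on $Q$ is $G$. Let $Y_\theta$ be the set of equilibrium responses over $T$, in the relative interior of $G$, for the objectives $f_D+\theta h$. It is claimed that, for $\theta<\theta'$, the set $Y_{\theta'}$ contains a neighborhood in $G$ of each $x\in Y_\theta$.

If not, there are a division $D$, points $x_n\to x$ in $G$, and points $y_n\in T\cap(x_n+V_D)$ with

$$(f_D+\theta'h)(y_n-x_n)>0 .$$

Pass to a subsequence for which $y_n\to y$ and all $y_n$ lie in one face $H\subseteq T$ of $Q$. Then

$$(f_D+\theta'h)(y-x)\ge0\ge(f_D+\theta h)(y-x).$$

Hence $h(y)\ge h(x)$, so $y\in G$. Since $y-x\in V_D$, it follows that $y=x$, and therefore $G\subseteq H$.

Fix $n$, and write $x=(1-\delta)z+\delta x_n$ with $z\in G$ and $0<\delta<1$. The point $x+\delta(y_n-x_n)=(1-\delta)z+\delta y_n$ lies in $H$. Because $h(y_n-x_n)\le0$, it is a profitable deviation from $x$ for $f_D+\theta h$. This contradiction proves the claim.

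If $h=0$, the claim shows that $Y_0$ has no isolated point. Suppose $h\neq0$. Whenever $Y_\theta$ has an isolated point, choose a set from a fixed countable base of the topology of $G$ that meets $Y_\theta$ exactly once. By the claim, that set meets every $Y_{\theta'}$ with $\theta'>\theta$ in infinitely many points. So only countably many $Y_\theta$ have an isolated point.

The objectives for which $Y_0$ has an isolated point form a semialgebraic, hence measurable, set. It meets each line of direction $(h,\dots,h)$ in a countable set, so it is null by Fubini's theorem. There are finitely many faces $G$. ■

**Theorem 4** *Fix $S$. The following holds for almost all objectives. If $S^{k+1}$ is a $W^k$-section for every $k<L$, then these sets are complexes, and every isolated Nash-Stackelberg equilibrium solution is an extreme point of $S$.*

PROOF. Let $X$ be a countable dense subset of $S$. Exclude the null sets of Lemma 5 for all levels, all complexes, and all slices through points of $X$.

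Suppose that $k<L$ and that $S^k$ is a complex. The section $S^{k+1}$ is compact by Lemma 1, so its map $\gamma$ is continuous. By Lemma 5, $\gamma(x)$ is a vertex of its slice for every $x\in X$.

A point is a vertex of its $W^k$-slice exactly when its carrier is parallel to no nonzero vector of $W^k$. Such points form a complex, which is closed. Hence every point of $S^{k+1}$ is a vertex of its slice, and $S^{k+1}$ is a complex by Lemma 3.

By induction $S^L$ is a complex. Lemma 5 with $k=L$ and $Q=S$ completes the proof. ■

## 6 Equilibrium Solutions without Assumption 1

### 6.1 Existence of plans

The sufficiency proof below combines (1) with the backward and forward construction of Harris [8] and Harris *et al.* [9].

**Theorem 5** *Under Assumption 2, a plan exists on every polytope if and only if every level is proportional.*

PROOF. *Sufficiency.* Put $E^1\equiv S$ and $E^{k+1}\equiv\bigcap_{D\in\mathcal L^k}DR_D(E^k)$. These sets are compact by Lemma 1. Suppose that $E^k$ meets every $W^{k-1}$-slice, and let $Q$ be a $W^k$-slice. By (1), a lexicographic maximizer of $(a^k,\Phi^k)$ on $E^k\cap Q$ belongs to $\Psi^k(E^k)\subseteq E^{k+1}$. By induction, each $E^{k+1}$ meets every $W^k$-slice.

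Let $Z^{L+1}$ consist of one point of $E^{L+1}$. Given a $W^k$-section $Z^{k+1}\subseteq E^{k+1}$, form $Z^k$ by selecting one point of $E^k$ from each $W^{k-1}$-slice $Q'$. Let $x$ be the point of $Z^{k+1}$ in the $W^k$-slice that contains $Q'$.

- If $x\in Q'$, select $x$.
- If the Level $k$ decisions on $Q'$ differ from those of $x$ for exactly one division $D$, select $y$ with $f_D(y)\le f_D(x)$. Such a point exists because $x\in DR_D(E^k)$.
- Otherwise select any point.

Then $Z^{k+1}\subseteq\Psi^k(Z^k)$, and the resulting chain is a plan.

*Necessity.* Suppose that Level $k$ is not proportional. If it is not concordant either, use the polytope of Theorem 2. Any plan would have $Z^j=S^j$ for $j\le k$, and hence $Z^{k+1}=\emptyset$, which is impossible.

Now let Level $k$ be concordant. Choose attached divisions $B_1,B_2$ at that level whose restrictions $d_1,d_2$ are not positive multiples of each other. For each $A\in\mathcal L^{k-1}$, write $d_i=\lambda_{iA}f_A$ on $V_A$, with $\lambda_{iA}\ge0$. These spaces $V_A$ span $W^{k-1}$, so the two nonnegative rows $(\lambda_{iA})_A$ are linearly independent. Thus there are distinct $A,A'\in\mathcal L^{k-1}$ with

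$$\lambda_{1A}\lambda_{2A'}>\lambda_{1A'}\lambda_{2A}.$$

Choose $v\in V_A$ and $w\in V_{A'}$ with $v_A\neq 0$, $w_{A'}\neq0$, $f_A(v)>0$ and $f_{A'}(w)>0$. The displayed inequality permits a positive rescaling of $w$ after which $d_1(w)<d_1(v)$ and $d_2(v)<d_2(w)$. Rescale the two objectives so that $d_1(v)=d_2(w)=1$. Then $d_1(w)$ and $d_2(v)$ lie in $[0,1)$.

Choose $z$ in the span of $v$ and $w$ with $d_1(z)=-1$ and $d_2(z)=1$. With $e_1,e_2$ from Lemma 4(b), let $S$ be the convex hull of the eight points

$$\xi_1e_1+\xi_2e_2+\xi_1\xi_2z\quad(\xi_1,\xi_2=\pm1),\qquad \pm e_1+v,\qquad \pm e_2+w .$$

At the point $\xi_1e_1+\xi_2e_2+sv+tw$, the payoff of $B_i$ may be taken to be $\pi_i\equiv d_i(sv+tw)$. Inspection of the eight points gives $\pi_1+\pi_2<2$ on $S$.

For $\xi_1=\pm1$, the feasible points are

$$\xi_1e_1+\xi_2e_2+\xi_1\xi_2z+\theta v,\qquad 0\le\theta\le1-|\xi_2| .$$

In any plan, $A$ chooses the largest $\theta$, which gives $\pi_1=-\xi_1\xi_2+1-|\xi_2|$. By its choice of sign, $B_1$ can therefore obtain $\pi_1=1$ against every $\xi_2$. In the same way, $B_2$ can obtain $\pi_2=1$ against every $\xi_1$. A point of $Z^{k+1}$ would have $\pi_1+\pi_2\ge2$, a contradiction. ■

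### 6.2 Plans with extreme point outcomes

A **chain of disagreement** is a triple $A,B,C$ of divisions at strictly increasing levels such that $f_B$ does not agree with $A$ and $f_C$ does not agree with $B$.

**Theorem 6** *Under Assumption 2, every polytope has a plan whose outcome is an extreme point if and only if every level is proportional and there is no chain of disagreement.*

PROOF. *Sufficiency.* Let $\mathbf h^k$ be the list

$$(a^L,\Phi^L,a^{L-1},\Phi^{L-1},\dots,a^k,\Phi^k),$$

with $\Phi^j$ deleted whenever Level $j$ is not concordant. Let $\mathbf g$ list the functions $\Phi^j$ of all nonconcordant levels, from the top down, followed by all coordinates of $x$. By Lemma 2, the sets

$$T^1\equiv S,\qquad T^{k+1}\equiv T^k\cap\operatorname{lex}(\mathbf h^k;W^k)$$

are complexes. They satisfy

$$x\in\operatorname{lex}(\mathbf h^k;W^k)\quad\Longrightarrow\quad T^k\cap(x+W^{k-1})\subseteq T^{k+1}.\tag{5}$$

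This is trivial for $k=1$. For $k>1$, it holds because $\mathbf h^k$ is an initial segment of $\mathbf h^{k-1}$, which points of $T^k$ maximize on their $W^{k-1}$-slices.

By (5) and induction, $T^{k+1}$ meets every $W^k$-slice. Let $Z^{k+1}$ select from each $W^k$-slice the unique lexicographic maximizer of $\mathbf g$ in $T^{k+1}$. Then $Z^1=S$, and $Z^{k+1}\subseteq Z^k$ by (5). Since $T^{L+1}$ is a complex, the point of $Z^{L+1}$ is an extreme point of $S$.

It remains to show that $Z^{k+1}\subseteq\Psi^k(Z^k)$. Suppose that $x\in Z^{k+1}$, $D\in\mathcal L^k$, and $x'\in Z^k\cap(x+V_D)$ has $f_D(x')>f_D(x)$. Each entry of $\mathbf h^k$ from a level above $k$ agrees with $D$, so none of these entries decreases from $x$ to $x'$.

If $D$ is detached, or if Level $k$ is concordant, then (1) shows that $\mathbf h^k$ increases lexicographically. This contradicts $x\in T^{k+1}$.

Otherwise $D$ is attached and Level $k$ is not concordant. By (1), $\mathbf h^k$ does not decrease, so $x'\in T^{k+1}$. By proportionality, $f_D$ fails to agree with some lower division. Since there is no chain of disagreement, every $\Phi^j$ with $j>k$ agrees with $D$. These functions do not decrease, and $\Phi^k$ increases. Thus $\mathbf g$ increases lexicographically, contradicting the choice of $x$.

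*Necessity.* Proportionality is necessary by Theorem 5. Let $A,B,C$ be a chain of disagreement. Lemma 4 gives $v\in V_A$, $w\in V_B$ and $e\in V_C$, each with a nonzero block for its division, such that

$$f_A(v)>0,\qquad f_B(v)=-1,\qquad f_B(w)=1,\qquad f_C(w)<0,\qquad f_C(e)=0 .$$

Let $S$ be the convex hull of the four points

$$\zeta e\pm\big((2+\zeta)w+2v\big),\qquad \zeta=\pm1 .$$

Write points of $S$ as $\zeta e+\xi w+sv$. Given $\zeta\in[-1,1]$, division $B$ chooses $\xi$ with $|\xi|\le2+\zeta$. At the two endpoints, $s=\pm2$ is forced.

Division $A$ takes the largest feasible $s$, which is a concave function of $\xi$. The payoff $\xi-s$ of $B$ is therefore convex in $\xi$, and it equals $\pm\zeta$ at the endpoints. For $\zeta\ne0$, the unique response of $B$ is $\xi=\operatorname{sgn}(\zeta)(2+\zeta)$. Division $C$ then receives

$$|\zeta|\,f_C(w)+2\operatorname{sgn}(\zeta)\,f_C(v+w).$$

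So $C$ strictly prefers $\zeta/2$ to $\zeta$ when $|\zeta|=1$. Every extreme point has $|\zeta|=1$, and hence none is the outcome of a plan. ■

## 7 Applying the Conditions to Linear Problems

### 7.1 A test procedure

The conditions of Table 1 can be checked without looking at the constraints.

**Step 1:** Verify Assumption 2 for each division.

**Step 2:** For each division $B$ and each lower division $A$, record whether $f_B$ agrees with $A$.

**Step 3:** For each level, record whether it is concordant and whether it is proportional.

**Step 4:** Look for a division that is the middle member of a chain of disagreement, and read off the guarantees from Table 1.

With $m$ divisions, this takes $O(m^2N)$ arithmetic operations. When Theorem 1 applies, an exhaustive search of the extreme points, such as the one in [18, Section 6.1], is certain to find a solution.

### 7.2 Example one revisited

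In Example one, the top level is neither proportional nor concordant. Against $\xi_2=1/2$, the first division has exactly two best responses, $0$ and $1$. This locates an error in [18]: part (c) of the proof of its Theorem 5 treats the set of maximizers of a linear function over the nonconvex set $S^k$ as convex.

If Assumption 1 is strengthened to make every individual best response unique as well, the statement of [18] becomes true. That version is the special case of Theorem 1 in which all levels satisfy (iii).

### 7.3 Example two

Two top divisions choose $\xi_1,\xi_2\in[-1,1]$. One bottom division minimizes $s+t$ subject to

$$1\le s,t\le2,\qquad s\ge|\xi_1+\xi_2|,\qquad t\ge|\xi_1-\xi_2| .$$

Its unique response is $s=\max\{1,|\xi_1+\xi_2|\}$ and $t=\max\{1,|\xi_1-\xi_2|\}$. The first top division maximizes $t-s$, and the second maximizes $s-t$.

Their best response values are $|\xi_2|$ and $|\xi_1|$, respectively. The payoffs sum to zero, so an equilibrium must have $\xi=0$. At $\xi=0$ every unilateral deviation yields zero. The unique solution is therefore $(\xi_1,\xi_2,s,t)=(0,0,1,1)$, the midpoint of the feasible points $(\pm1,0,1,1)$.

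Here each level has exactly one response, and each top division's set of best choices is a point or an interval. The extreme point conclusion still fails. Thus the exceptional null set in Theorem 4 cannot be removed.

### 7.4 Example three

Two plants at Level one maximize their outputs $y_1$ and $y_2$. Two agencies at Level two control $\xi_1$ and $\xi_2$, and maximize

$$y_1+2y_2+b_1\xi_1\qquad\text{and}\qquad 2y_1+y_2+b_2\xi_2 .$$

A single planner at Level three has any nonzero linear objective.

Level two is concordant but not proportional, so it lies outside the quasi-potential class of [11]. Theorem 3 gives an extreme point solution on every admissible polytope. By Theorem 5, however, some polytope has no pure subgame perfect equilibrium at all. For these objectives, Assumption 1 does more than break ties.

By contrast, every level of the three-level river model of [18, Section 6.4], with positive benefit coefficients, is both proportional and concordant. Theorem 6 gives a plan with an extreme point outcome even for the coefficients at which Assumption 1 fails.

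## 8 Conclusions

For linear objectives satisfying Assumption 2, the extreme point statement of Yang and Bialas holds on every admissible polytope exactly when each level is proportional or concordant. Objectives that guarantee a solution under Assumption 1 therefore also guarantee an extreme point solution. Without Assumption 1, these two guarantees separate for subgame perfect equilibria, and Theorems 5 and 6 characterize each of them.

These characterizations concern guarantees over all polytopes, and they do not decide whether a particular problem that fails the test has a solution. Mixed strategies are not treated. Nor are the sets $S^{k+1}$ classified when Assumption 1 fails and each division expects ties below it to be resolved in its favor.

## References

[1] D. Aussel, D. Salas, and M. Schmidt, *Are single-leader-multi-follower problems particular cases of bilevel optimization?*, arXiv:2610.23458, 2026.

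[2] H. P. Benson, *On the structure and properties of a linear multilevel programming problem*, Journal of Optimization Theory and Applications **60** (1989), 353–373.

[3] W. F. Bialas and M. H. Karwan, *On two-level optimization*, IEEE Transactions on Automatic Control **AC-27** (1982), 211–214.

[4] L. J. Billera and B. Sturmfels, *Fiber polytopes*, Annals of Mathematics **135** (1992), 527–549.

[5] H. I. Calvete and C. Galé, *On the quasiconcave bilevel programming problem*, Journal of Optimization Theory and Applications **98** (1998), 613–622.

[6] H. I. Calvete, C. Galé, S. Dempe, and S. Lohse, *Bilevel problems over polyhedra with extreme point optimal solutions*, Journal of Global Optimization **53** (2012), 573–586.

[7] M. Carvalho, G. Dragotto, F. Feijoo, A. Lodi, and S. Sankaranarayanan, *When Nash meets Stackelberg*, arXiv:1910.06452, 2019.

[8] C. Harris, *Existence and characterization of perfect equilibrium in games of perfect information*, Econometrica **53** (1985), 613–628.

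[9] C. Harris, P. Reny, and A. Robson, *The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization*, Econometrica **63** (1995), 507–544.

[10] P. Jordan and M. Kamgarpour, *Nash equilibria in games with playerwise concave coupling constraints: Existence and computation*, arXiv:2509.14032, 2025.

[11] A. A. Kulkarni and U. V. Shanbhag, *An existence result for hierarchical Stackelberg v/s Stackelberg games*, IEEE Transactions on Automatic Control **60** (2015), 3379–3384.

[12] P. Marcotte and G. Savard, *A note on the Pareto optimality of solutions to the linear bilevel programming problem*, Computers and Operations Research **18** (1991), 355–359.

[13] D. Monderer and L. S. Shapley, *Potential games*, Games and Economic Behavior **14** (1996), 124–143.

[14] J.-S. Pang and M. Fukushima, *Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games*, Computational Management Science **2** (2005), 21–56.

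[15] J. B. Rosen, *Existence and uniqueness of equilibrium points for concave N-person games*, Econometrica **33** (1965), 520–534.

[16] N. Sugishita and M. Carvalho, *Price of coupling in multilevel linear programming*, arXiv:2605.25100, 2026.

[17] U. P. Wen, *Mathematical methods for multilevel programming*, Ph.D. thesis, SUNY at Buffalo, 1981.

[18] M.-H. Yang and W. F. Bialas, *Nash-Stackelberg equilibrium solutions for linear multidivisional multilevel programming problems*, Technical report, University at Buffalo, 2007.
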